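# Estimation Contracts for TEASER Without the Certificate: Tightness under Adversarial Outliers at Any Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds for the TEASER registration algorithm assume that its semidefinite relaxation of rotation search returns an optimality certificate. We replace this assumption with conditions on the data. Suppose the source vectors do not concentrate near a plane. We prove that the relaxation has a unique, rank-one solution once the inliers outnumber every consensus set of outliers, counted at an enlarged threshold, by a margin. The margin consists of a term for noise and near-threshold measurements, plus an arbitrarily small fraction of the data. The outliers may be adversarial and may form any fixed fraction of the data below one. The resulting estimation contract bounds the errors by the longest baseline, instead of the shortest baseline and the worst quadruple, and corrects the original translation bound. A counterexample shows that the condition on the source vectors cannot be dropped.

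## I. Introduction

*Point cloud registration* asks for the scale, rotation, and translation that align two sets of 3D points. Feature matching supplies the correspondences, and most of them may be wrong. TEASER, due to Yang, Shi, and Carlone [1], estimates the three unknowns in sequence with a *Truncated Least Squares* (TLS) cost. It finds scale and translation by voting, and rotation by the semidefinite program (SDP) of [2].

Its main guarantee, the *estimation contract* [1, Theorem 17], has four hypotheses:

- (i) there are four non-coplanar inliers;
- (ii) the inliers lie in the largest consensus set;
- (iii) the second largest consensus set is sufficiently smaller;
- (iv) the rotation SDP produces a certificate.

The first three describe the data. The last assumes that the only relaxed step of the algorithm has succeeded. Experiments find the SDP tight with 95% outliers [2], but the published tightness theorems we know of cover only outliers that can be discarded by comparing two lengths [3].

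**Contribution.** The first contribution (Section V-A) is a worst-case bound showing that the SDP cannot report much more consensus than an actual rotation attains.

The second contribution (Section V-B) derives (iv) from a consensus gap of the same form as (iii), with the optimal coefficient one on the competing consensus. No distribution is assumed for the outliers. They may come from several moving objects, a mirror image, or an adversary.

The third contribution (Section VI) is a pair of contracts with no certificate hypothesis. One has small explicit constants and treats a majority of noiseless inliers. The other, our main result (Theorem 7), allows noise and a majority of outliers.

**Scope.** The main result requires spread source vectors and counts competitors at an enlarged threshold, so its hypotheses do not follow from (i)–(iii). Proposition 5 shows that a consensus gap alone cannot suffice. The enlargement is independent of the number of measurements and of the signal-to-noise ratio. It is very large, however, so the theorem is a statement about many measurements and low noise.

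## II. Related Work

**Tightness.** Yang and Carlone [2] prove tightness with neither noise nor outliers. Peng, Fazlyab, and Vidal [3], the closest work, study the relaxation without symmetry constraints between measurements. They prove tightness for small noise and for outliers whose source and target lengths differ by more than the threshold. They also show that clustered outliers can defeat that weaker relaxation. Cifuentes et al. [5] study stability of tightness under small perturbations. The fast certifier of Holmes et al. [6] relies on tightness, which they verify empirically.

**Error Guarantees.** Carlone [4] gives a priori contracts for higher-order moment relaxations under certifiable anti-concentration. For TLS these require fewer than 50% outliers, and the error bound has a term that does not vanish with the noise. Above 50%, the output is a list. Amir et al. [7] prove exact recovery for a different cost when the inliers dominate. Wu et al. [8] compare Gram matrices to remove Gaussian outliers in growing dimension. In fixed dimension, robust fitting can also be solved by enumeration [9]. Our subject is the relaxation that TEASER uses.

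**Proof Techniques.** Pairwise consistency is a standard tool in registration [1], [8]. Bounding a Gram matrix through the trace of its cube comes from work on the Lovász theta function and triangle-free graphs (see [10] and its references). Our treatment of noise borrows from rigidity theory the resolution of an equilibrium load by a symmetric stress.

## III. Notations and Preliminaries

**Vectors and Matrices.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $[x]_\times$ is the cross-product matrix. The letter $C$ denotes absolute constants that may change between occurrences.

**Rotations.** If $R^\top R'$ has unit axis $u$, then $\|(R-R')a\|=\|R-R'\|_2\|u\times a\|$. Hence
$$\sum_k\|(R-R')a_k\|^2\ge(\lambda_1+\lambda_2)\|R-R'\|_2^2,\tag{1}$$
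where $\lambda_1,\lambda_2$ are the two smallest eigenvalues of $\sum_k a_ka_k^\top$. For two vectors, $\lambda_1+\lambda_2=\sigma_2([a_1\ a_2])^2$.

**Quaternions.** The scalar entry comes last. For $x\in\mathbb R^3$, let $\Omega_1(x)$ and $\Omega_2(x)$ be left and right multiplication by $(x,0)$. Both are skew-symmetric, $\Omega_1(x)$ commutes with $\Omega_2(x')$, and
$$\Omega_i(x)\Omega_i(x')+\Omega_i(x')\Omega_i(x)=-2(x\cdot x')I_4.$$
Set
$$A(a,b)=\Omega_1(b)-\Omega_2(a),\qquad B(a,b)=\Omega_1(b)+\Omega_2(a).$$
Their singular values lie between $\big|\|a\|-\|b\|\big|$ and $\|a\|+\|b\|$. If the unit quaternion $q$ represents $R$, then $\|A(a,b)q\|=\|b-Ra\|$.

## IV. Robust Rotation Estimation and Its Relaxation

A correspondence $(p_i,p_i')$ is a *true inlier* if $\|p_i'-s^\circ R^\circ p_i-t^\circ\|\le\beta$. After estimating the scale $\hat s>0$, TEASER forms
$$a_k=\frac{\hat s(p_j-p_i)}{2\beta},\qquad b_k=\frac{p_j'-p_i'}{2\beta}$$
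for the $K$ edges $k=(i,j)$ of a graph, and solves
$$\min_{R\in SO(3)}\sum_{k=1}^K\min\big(r_k(R)^2,1\big),\qquad r_k(R)=\|b_k-Ra_k\|.\tag{2}$$
Our results on (2) hold for arbitrary vectors $a_k,b_k$, so they apply with or without maximum-clique pruning. We set $\ell=\max_k\|a_k\|$ and assume $\ell\ge1$ throughout.

Write $A_k=A(a_k,b_k)$ and $B_k=B(a_k,b_k)$. The relaxation of [1], [2] has a variable $Z$ with $4\times4$ blocks indexed by $0,\dots,K$:
$$\begin{aligned}\min_{Z\succeq0}\quad&f(Z)=K+\tfrac12\sum_{k=1}^K\big\langle A_k^\top A_k-I_4,\ Z_{00}+Z_{0k}\big\rangle\\ \text{s.t.}\quad&\operatorname{tr}Z_{00}=1,\quad Z_{kk}=Z_{00},\quad Z_{kl}=Z_{kl}^\top.\end{aligned}\tag{3}$$
We call (3) *tight at $(R,\mathcal I)$* if its unique solution is $xx^\top$, where $x=(q,\pm q,\dots,\pm q)$, the quaternion $q$ represents $R$, and the sign is positive exactly on $\mathcal I$. This is the certificate that (iv) asks for [1, Theorem 13].

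Given a feasible $Z$, factor $Z_{kl}=X_kX_l^\top$ and let $\mathcal W$ be the linear span of the $X_k$. Define
$$Y_k=\tfrac12(X_0+X_k),\qquad U_k=X_0-Y_k,\qquad \rho_k=\|A_kY_k\|,$$
$$\gamma_k=\|Y_k\|^2-\rho_k^2,\qquad \pi_k=\big(\|Y_k\|^2+\rho_k^2\big)^{1/2}.$$

**Lemma 1 (Pairwise Consistency).** *We have $Y_kU_k^\top=0$, $\|Y_k\|^2+\|U_k\|^2=1$, and $f(Z)=K-\sum_k\gamma_k$. For all $Y,Y'\in\mathcal W$, the matrix $YY'^\top$ is symmetric and*
$$\langle A(a,b)Y,B(a',b')Y'\rangle+\langle B(a,b)Y,A(a',b')Y'\rangle=2(b\cdot b'-a\cdot a')\langle Y,Y'\rangle.\tag{4}$$

Appendix A contains the proof. Rotations preserve inner products, and (4) is the form this fact takes inside the relaxation.

We call $k$ *active* if its gain $\gamma_k$ is positive. An active measurement has $\big|\|a_k\|-\|b_k\|\big|<1$, so $\|b_k\|\le2\ell$ and $\|A_k\|_2,\|B_k\|_2\le3\ell$.

## V. Tightness under Adversarial Outliers

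### A. The Relaxation Does Not Invent Consensus

For an index set $\mathcal S$, define its maximum consensus at threshold $T$ by
$$\mathrm{MC}_T(\mathcal S)=\max_{R\in SO(3)}\big|\{k\in\mathcal S:r_k(R)\le T\}\big|.$$

**Definition 2 (Spread).** *For $\kappa\ge1$, the source vectors are $(\kappa,\tau)$-spread if, for every unit vector $u$ and every $t\ge\tau$, at most $\kappa tK$ of them satisfy $|u\cdot a_k|\le t\ell$.*

On the complete graph, this holds if every slab whose half-width is $t\ge\tau$ times the diameter contains at most a fraction $\kappa t$ of the source points. To see this, center a slab at each $p_i$. By the uniform law of large numbers, independent samples from a bounded, compactly supported density are therefore spread with fixed $\kappa$ and $\tau\to0$. Corrupting the targets does not affect this property.

From now on, fix
$$0<\varepsilon\le\tfrac1{10},\qquad\theta=\varepsilon^3/\kappa,\qquad T=\theta^{-10}.\tag{5}$$

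**Theorem 3 (Consensus Bound).** *Suppose the source vectors are $(\kappa,\theta^4)$-spread. For arbitrary targets, every feasible $Z$, and every set $\mathcal S$ of active measurements,*
$$\Big\|\sum_{k\in\mathcal S}Y_k\Big\|^2\le\big(\mathrm{MC}_T(\mathcal S)+5\varepsilon K\big)\sum_{k\in\mathcal S}\pi_k^2.\tag{6}$$
*In particular, the optimal value of (3) is at least $K-\mathrm{MC}_T(\{1,\dots,K\})-5\varepsilon K$.*

The proof is in Appendix B. Only proper rotations enter the bound. A mirror image passes every pairwise consistency test, yet it does not fool the SDP.

### B. A Consensus Gap Implies Tightness

For a set $\mathcal I$ of size $n$ whose source vectors span $\mathbb R^3$, define
$$H=\sum_{i\in\mathcal I}a_ia_i^\top,\qquad\chi=\frac{n\ell^2}{\lambda_{\min}(H)}\ge3.$$

**Theorem 4 (A Priori Tightness).** *There is an absolute constant $C_0$ with the following property. Suppose the source vectors are $(\kappa,\theta^4)$-spread. Let $\hat R$ be a least squares fit to its own consensus set $\mathcal I=\{k:r_k<1\}$, where $r_k=r_k(\hat R)$. Set*
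$$\nu=\sum_{k:\,r_k\le T}\frac{r_k^2}{|1-r_k^2|}.$$
*If*
$$n-\mathrm{MC}_T(\mathcal I^c)>C_0(\chi^4\nu+\varepsilon K),\tag{7}$$
*then (3) is tight at $(\hat R,\mathcal I)$.*

The proof is in Appendices C and D. In $\nu$, an accurate inlier costs about its squared residual, a measurement near the threshold costs more, and an outlier with residual above $T$ costs nothing.

The coefficient of $\mathrm{MC}_T$ cannot be lowered. If another rotation fits more than $n$ outliers exactly, then $\hat R$ does not even minimize (2). The spread assumption cannot be omitted either.

**Proposition 5 (A Gap Alone Is Insufficient).** *For every $T\ge1$ there are arbitrarily large instances with noiseless inliers, $\nu=0$, $\chi\le4$, and $n-\mathrm{MC}_T(\mathcal I^c)=K/11$, in which the value of (3) is strictly below that of (2).*

Appendix E gives the construction.

## VI. Performance Guarantees

### A. Exact Recovery with a Majority of Noiseless Inliers

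When the inliers are a majority, an explicit condition replaces spread.

**Theorem 6 (Estimation Contract with Noiseless Inliers).** *Suppose $b_i=R^\circ a_i$ on a set $\mathcal I$ of $n$ measurements, two of which are non-parallel. Let $m=K-n$ and $e_j=b_j-R^\circ a_j$. If*
$$n-m>\sum_{i\in\mathcal I}\min\Big(1,\frac{25\ell^2}{4(b_i\cdot e_j)^2}\Big)\quad\text{for every }j\notin\mathcal I,\tag{8}$$
*then (3) is tight at $(R^\circ,\mathcal I)$.*

The proof is in Appendix F. Suppose every three inlier vectors are linearly independent and every $e_j$ is nonzero. As $\beta\to0$ with the points fixed, all but at most two summands in (8) tend to zero. Thus $n\ge m+3$ suffices for small $\beta$. This is the count in [1, Theorem 16], applied to the rotation measurements, with the certificate now a conclusion.

### B. Recovery with Noisy Inliers at Any Outlier Rate

Write $r_k^\circ=r_k(R^\circ)$. Let $\alpha_{\min}=\hat s/\ell$, which is $2\beta$ divided by the longest source edge. Let $\alpha_{\rm in}$ be $2\beta$ divided by the diameter of the true inlier source points.

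**Theorem 7 (Estimation Contract Without a Certificate).** *There is an absolute constant $C_1$ with the following property. Set*
$$\mathcal I=\{k:r_k^\circ\le\tfrac12\},\qquad \varsigma^2=\frac1n\sum_{i\in\mathcal I}(r_i^\circ)^2,\qquad \nu^\circ=n\varsigma^2+\big|\{j\notin\mathcal I:r_j^\circ\le T+1\}\big|.$$
*Assume that:*

1. *the source vectors are $(\kappa,\theta^4)$-spread;*
2. *no $r_k^\circ$ lies in $(\frac12,2)$;*
3. *$n-\mathrm{MC}_T(\mathcal I^c)>C_1(\chi^4\nu^\circ+\varepsilon K)$.*

*Then (3) is tight at $(\hat R,\mathcal I)$, where $\hat R$ is the least squares fit to $\mathcal I$, and*
$$\hat s\|\hat R-R^\circ\|\le2\varsigma\sqrt\chi\,\alpha_{\min}\le\tfrac12\alpha_{\min}.\tag{9}$$

*Suppose also that the scale and translation votes retain the true inliers, as hypotheses (ii)–(iii) of [1] ensure for those stages. Then*
$$|\hat s-s^\circ|\le2\alpha_{\rm in},\qquad\|\hat s\hat R-s^\circ R^\circ\|\le2\sqrt3\,\alpha_{\rm in}+\tfrac12\alpha_{\min},\tag{10}$$
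*and every $p$ in the convex hull of the true inlier source points satisfies*
$$\|(\hat s\hat Rp+\hat t)-(s^\circ R^\circ p+t^\circ)\|\le(1+\sqrt3)\beta.\tag{11}$$

The proof is in Appendix G. Conditions 1–3 concern only the input of the rotation stage and the ground truth. Under them, TEASER returns the same rotation as a least squares solver that is told $\mathcal I$.

**Remark 8 (Outlier Rate).** Fix any inlier fraction $n/K>0$, and suppose the competing consensus is at most $(1-\zeta)n$ with $\zeta>0$. Choose $\varepsilon<\zeta n/(2C_1K)$. Definition 2 with $t=n/(2\kappa K)$ gives $\chi\le8\kappa^2K^2/n^2$. Condition 3 then only requires $\nu^\circ/K$ to be below a constant depending on $\kappa$, $\zeta$, and $n/K$.

The inlier fraction may even vanish. Take noiseless inliers, known scale, $(\kappa,\tau)$-spread sources, and sufficiently small $\beta$. Then $\nu^\circ=0$, and $\mathrm{MC}_T$ counts exact fits. A gap exceeding $C_1\kappa^{1/3}\tau^{1/12}K$ suffices, and this is $o(K)$ when $\tau\to0$.

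**Remark 9 (The Translation Bound).** The bound $\|\hat t-t^\circ\|\le(9+3\sqrt3)\beta$ of [1, Theorem 17] needs a restriction on the origin. Take non-coplanar points within distance one of a point $p_0$, with the identity as ground truth. Let $p_i'=p_0+R'(p_i-p_0)$, where $\|R'-I_3\|_2=\beta<2$. All points are true inliers, every stage fits exactly, and (i)–(iv) hold. But $\hat t=(I_3-R')p_0$ is unbounded in $p_0$.

Inequality (11) is independent of the origin. If the origin lies in the convex hull of the inliers, it gives $\|\hat t-t^\circ\|\le(1+\sqrt3)\beta$.

## VII. Conclusion

For spread source vectors and low noise, the certificate in TEASER's contract follows from a consensus gap, at any fixed outlier rate and against adversarial outliers. The exponents in (5) are not optimized. It remains open to find the smallest valid enlargement $T$ and to treat scenes with large planar parts.

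## References

[1] H. Yang, J. Shi, and L. Carlone, "TEASER: Fast and certifiable point cloud registration," *IEEE Trans. Robotics* 37(2), 2021. arXiv:2001.07715.

[2] H. Yang and L. Carlone, "A quaternion-based certifiably optimal solution to the Wahba problem with outliers," *ICCV*, 2019.

[3] L. Peng, M. Fazlyab, and R. Vidal, "Towards understanding the semidefinite relaxations of truncated least-squares in robust rotation search," arXiv:2207.08350.

[4] L. Carlone, "Estimation contracts for outlier-robust geometric perception," *Found. Trends Robotics* 11(2–3), 2023.

[5] D. Cifuentes, S. Agarwal, P. Parrilo, and R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287.

[6] C. Holmes, A. Goudar, and T. Barfoot, "Following a unique path: A fast certifier applied to outlier-robust pose registration," arXiv:2609.03222.

[7] T. Amir, S. Kovalsky, and N. Dym, "Symmetrized robust Procrustes: Constant-factor approximation and exact recovery," arXiv:2207.08592.

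[8] R. Wu, Y. Khoo, and W. Wang, "Inlier recovery for robust registration via Gram-matrix overlap," arXiv:2605.14444.

[9] O. Enqvist, E. Ask, F. Kahl, and K. Åström, "Robust fitting for multiple view geometry," *ECCV*, 2012.

[10] I. Balla, S. Letzter, and B. Sudakov, "Orthonormal representations of $H$-free graphs," arXiv:1905.01539.

## Appendices

### A. Proof of Lemma 1: Pairwise Consistency

Symmetry of $YY'^\top$ follows by bilinearity from symmetry of the blocks of $Z$. The constraints also give $Y_kU_k^\top=0$ and $Y_kY_k^\top=\frac12(Z_{00}+Z_{0k})$, which imply the first three claims.

The left side of (4) equals $\operatorname{tr}(NY'Y^\top)$, where
$$N=-2\big[\Omega_1(b)\Omega_1(b')-\Omega_2(a)\Omega_2(a')\big].$$
Only the symmetric part of $N$ contributes, and it equals $2(b\cdot b'-a\cdot a')I_4$. ∎

### B. Proof of Theorem 3: Consensus Bound

For $k,l\in\mathcal S$, set
$$y_k=Y_k/\pi_k,\qquad G_{kl}=y_ky_l^\top,\qquad M_{kl}=\operatorname{tr}G_{kl}.$$
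Then $\|y_k\|\le1$, $\|A_ky_k\|\le1$, and $G_{kl}=G_{lk}=G_{kl}^\top$. We prove
$$\|M\|_2\le\lambda:=\mathrm{MC}_T(\mathcal S)+5\varepsilon K,$$
which gives (6). The last claim follows by taking all active measurements: with $F=\sum_{\mathcal S}\pi_k^2$,
$$\sum_{\mathcal S}\gamma_k=2\Big\langle X_0,\sum_{\mathcal S}Y_k\Big\rangle-F\le2\sqrt{\lambda F}-F\le\lambda.$$

If $3\ell\le T$, then $\|M\|_2\le|\mathcal S|=\mathrm{MC}_T(\mathcal S)$. So assume $\ell>\theta^{-10}/3$. Put
$$\eta=\varepsilon^3=\kappa\theta,\qquad T_1=27\theta^{-3},\qquad T_2=162\theta^{-4},$$
and note that $\theta\le\eta\le10^{-3}$. With $\Delta_{kl}=b_k\cdot b_l-a_k\cdot a_l$, identity (4) gives
$$|\Delta_{kl}|\,|M_{kl}|\le3\ell.\tag{12}$$

Partition $\mathcal S$ as follows. First remove the *short* measurements, those with $\|a_k\|\le\theta\ell$. There are at most $\eta K$ of them. Next, while some rotation $R_t$ fits more than $\eta K$ remaining measurements within $T_2$, remove them as a *cluster* $\mathcal C_t$. There are at most $1/\eta$ clusters. The *remainder* $\mathcal R$ satisfies $\mathrm{MC}_{T_2}(\mathcal R)\le\eta K$.

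Since $\|M\|_2=\|\sum_k y_k\otimes y_k\|_2$, the norm is subadditive over these three parts. The short part contributes at most $\eta K\le\varepsilon K$. We bound the clusters by $\mathrm{MC}_T(\mathcal S)+\varepsilon K$ and the remainder by $3\varepsilon K$.

**1) Clusters.** Link $t$ and $t'$ if $\ell\|R_t-R_{t'}\|_2\le500\theta^{-8}$. The measurements of a connected component are fitted by one rotation within $T_2+500\theta^{-8}/\eta\le T$. Its diagonal block of $M$ therefore has norm at most $\mathrm{MC}_T(\mathcal S)$.

Take $t,t'$ in different components and put $N=R_t^\top R_{t'}-I_3$. For $k\in\mathcal C_t$ and $l\in\mathcal C_{t'}$,
$$|\Delta_{kl}-a_k^\top Na_l|\le3\ell T_2=486\theta^{-4}\ell.$$
Apply spread to a top right singular vector of $N$. All but $\kappa\theta^2K$ indices $l$ satisfy $\|Na_l\|>\theta^2\ell\|N\|_2$. For each such $l$, all but $\kappa\theta^2K$ indices $k$ satisfy
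$$|a_k^\top Na_l|>\theta^4\ell^2\|N\|_2>500\theta^{-4}\ell.$$
For these pairs, (12) gives $|M_{kl}|\le\theta^4$.

The exceptional pairs number at most $\kappa\theta^2K(|\mathcal C_t|+|\mathcal C_{t'}|)$. Summing over $t,t'$ gives at most $2\theta K^2$. The entries between components thus have Frobenius norm at most $K\sqrt{2\theta+\theta^8}\le\varepsilon K$.

**2) An estimate on triples.** From here on, all indices lie in $\mathcal R$. Define
$$D_{klm}=M_{lm}G_{kl}-G_{lm}G_{kl}.$$
We claim that, for all $k$ and $m$,
$$\sum_l\|D_{klm}\|\le3\eta\theta K.\tag{13}$$

We first show that most $G_{ll'}$ have nearly rank one. Fix $l$. For all but $\kappa\theta^4K$ indices $l'$, the vector $a_{l'}$ is more than $\theta^4\ell$ from the line spanned by $a_l$. For these,
$$\sigma_2([a_l\ a_{l'}])\ge\frac{\|a_l\times a_{l'}\|}{\sqrt2\,\ell}\ge\frac{\theta^5\ell}{\sqrt2}.$$
Let $\mu_1\le\mu_2$ be the two smallest eigenvalues of $A_l^\top A_l+A_{l'}^\top A_{l'}$, with orthonormal eigenvectors $q,q'$. Their rotations differ by a half-turn, so (1) gives
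$$4\sigma_2([a_l\ a_{l'}])^2\le2(\mu_1+\mu_2)\le4\mu_2.$$
By symmetry of $G_{ll'}$,
$$\mu_2\|(I_4-qq^\top)G_{ll'}\|^2\le\|A_lG_{ll'}\|^2+\|A_{l'}G_{ll'}\|^2\le2.$$
Hence $\sigma_2(G_{ll'})\le2/(\theta^5\ell)\le6\theta^5$.

Write $y_l^c$ for row $c$ of $y_l$. Consider the exterior products $y_l^c\wedge y_l^d$, $c<d$, with the inner product
$$\langle x\wedge x',w\wedge w'\rangle=(x\cdot w)(x'\cdot w')-(x\cdot w')(x'\cdot w).$$
Block $(l,l')$ of their Gram matrix is the matrix of $2\times2$ minors of $G_{ll'}$. Its spectral norm is $\sigma_1(G_{ll'})\sigma_2(G_{ll'})\le\sigma_2(G_{ll'})\le1$. Summing block norms along a row bounds the spectral norm of this Gram matrix by
$$\Gamma=(\kappa\theta^4+6\theta^5)K\le2\eta^2\theta^2K.$$
Entry $(c,c')$ of $D_{klm}$ is $\sum_{d=1}^4\langle y_k^{c'}\wedge y_m^d,\ y_l^c\wedge y_l^d\rangle$. Cauchy–Schwarz in $d$ and the Gram bound give
$$\sum_l\|D_{klm}\|^2\le4\Gamma\sum_{c',d}\|y_k^{c'}\|^2\|y_m^d\|^2\le4\Gamma.$$
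A further use of Cauchy–Schwarz proves (13).

**3) The remainder.** We split $\operatorname{tr}M_{\mathcal R}^3=\sum_{k,l,m}M_{kl}M_{lm}M_{mk}$ into four classes of triples.

*Degenerate triples.* Here one of $a_k,a_l,a_m$ is within $\theta\ell$ of the span of the other two. By spread, these contribute at most $3\eta K^3$.

*Weak triples.* Here one of the three factors has absolute value at most $\eta$. These contribute at most $\eta K^3$.

For any other triple, put $P=[a_k\ a_l\ a_m]$ and $Q=[b_k\ b_l\ b_m]$. The rows of $P^{-1}$ have norm at most $1/(\theta\ell)$, so $\sigma_3(P)\ge\theta\ell/\sqrt3$. By (12) and $|\Delta_{kk}|\le3\ell$, we have $\|Q^\top Q-P^\top P\|_2\le9\ell/\eta$. Let $O\in O(3)$ be a polar factor of $N=QP^{-1}$. Then
$$\|N-O\|_2\le\|N^\top N-I_3\|_2\le\frac{27}{\eta\theta^2\ell}.$$
Thus $O$ fits all three measurements within $T_1$.

*Proper triples* ($\det O=1$). Fix $k,l$, and let $O,O'$ come from two such triples. Applying (1) to $a_k,a_l$ gives $\ell\|O-O'\|_2\le\sqrt{24}\,T_1/\theta$. So one rotation fits every admissible $m$ within $6T_1/\theta=T_2$. There are at most $\eta K$ such $m$, and the class contributes at most $\eta K^3$.

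*Improper triples* ($\det O=-1$). Every rotation $R$ has $\|O-R\|_2=2$. Since $\ell>\theta^{-10}/3$,
$$\|Q-RP\|\ge2\theta\ell/\sqrt3-\sqrt3\,T_1\ge\theta\ell.$$
Equivalently, $A_k^\top A_k+A_l^\top A_l+A_m^\top A_m\succeq\theta^2\ell^2I_4$. Hence
$$\theta\ell\|G_{kl}\|\le\|A_kG_{kl}\|+\|A_lG_{kl}\|+\|A_mG_{kl}\|\le2+\|A_mG_{kl}\|.$$
Since $\|A_mG_{lm}\|\le1$, the definition of $D_{klm}$ gives $|M_{lm}|\,\|A_mG_{kl}\|\le3\ell\|D_{klm}\|+1$. Together with $|M_{kl}|\le2\|G_{kl}\|$, this yields
$$|M_{kl}M_{lm}|\le\frac6\theta\Big(\|D_{klm}\|+\frac1\ell\Big).$$
By (13), the class contributes at most $19\eta K^3$.

Altogether $\operatorname{tr}M_{\mathcal R}^3\le24\varepsilon^3K^3$. As $M_{\mathcal R}\succeq0$, its spectral norm is at most $3\varepsilon K$. ∎

### C. Expansion around a Candidate

Fix $\hat R$ and $\mathcal I$, with $r_i<1$ on $\mathcal I$ and $r_j>1$ elsewhere. Let $\hat Z$ be the corresponding rank-one point. Replace $b_k$ by $\hat R^\top b_k$, and multiply the columns of each $X_k$ on the left by the inverse quaternion of $\hat R$. This preserves feasibility and cost, so we may assume $\hat R=I_3$. Put $e_k=b_k-a_k$, so that $r_k=\|e_k\|$.

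Let $V_k$ be the first three rows of $Y_k$ and $z_k$ its last row, with $Y_0=X_0$. Lemma 1 gives
$$\|V_k\|\le\|V_0\|,\qquad V_kz_k^\top=V_kz_0^\top,\qquad V_kz_l^\top=V_lz_k^\top.\tag{14}$$
With $W_k=2[a_k]_\times V_k$, quaternion multiplication gives
$$A(a_k,a_k)Y_k=\begin{bmatrix}W_k\\0\end{bmatrix},\qquad \Omega_1(e_k)Y_k=\begin{bmatrix}e_kz_k+[e_k]_\times V_k\\-e_k^\top V_k\end{bmatrix}.$$
The sum of these two matrices is $A_kY_k$, and the second has norm $r_k\|Y_k\|$. Set
$$g_i=1-r_i^2,\qquad E_U=\sum_{\mathcal I}g_i\|U_i\|^2,\qquad E_W=\sum_{\mathcal I}\|W_i\|^2,\qquad E=E_U+E_W.$$
Expanding the squares yields
$$f(Z)-f(\hat Z)=E+2\sum_{i\in\mathcal I}\langle W_i,\ e_iz_i+[e_i]_\times V_i\rangle-\sum_{j\notin\mathcal I}\gamma_j.\tag{15}$$

Next apply (4) to the pairs $(a_i,a_i)$ and $(a_j,b_j)$, with $Y=Y_i$ and $Y'=Y_j$. Since $Y_iY_j^\top=(Y_j-U_i)Y_j^\top$, we obtain
$$2(a_i\cdot e_j)\big(\|Y_j\|^2-\langle U_i,Y_j\rangle\big)=\langle A(a_i,a_i)Y_i,B_jY_j\rangle+\langle B(a_i,a_i)(Y_j-U_i),A_jY_j\rangle.\tag{16}$$
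For active $j$, the first term on the right has absolute value at most $3\ell\|W_i\|\|Y_j\|$.

**Lemma 10 (Uniqueness).** *Suppose $\mathcal I$ contains two non-parallel source vectors. If, for some $c>0$, every feasible $Z$ satisfies $f(Z)-f(\hat Z)\ge cE$, then $\hat Z$ is the unique solution of (3).*

*Proof.* The point $\hat Z$ is optimal, and every optimum has $E=0$. Then $U_i=0$ and $[a_i]_\times V_0=0$ on $\mathcal I$. So $V_0=0$, and by (14) every $V_k=0$. Now (15) reads $0=\sum_{j\notin\mathcal I}(r_j^2-1)\|Y_j\|^2$, so $Y_j=0$ off $\mathcal I$. Hence $Z=\hat Z$. ∎

### D. Proof of Theorem 4: A Priori Tightness

We use Appendix C and take $C_0\ge2$. By (7), no residual equals one, $\nu\le n/2$, and
$$\bar g:=\sum_{\mathcal I}g_i\ge n-\nu\ge n/2\ge\varepsilon K.$$
Also $\sum_{\mathcal I}1/g_i\le n+\nu\le2n$. With sums over $\mathcal I$, Cauchy–Schwarz gives
$$\begin{gathered}\sum\|U_i\|\le\sqrt{2nE_U},\qquad\sum\|W_i\|\le\sqrt{nE_W},\qquad\sum r_i\le\sqrt{n\nu},\\ \sum r_i\|U_i\|\le\sqrt{\nu E_U},\qquad\sum r_i\|W_i\|\le\sqrt{\nu E_W}.\end{gathered}\tag{17}$$
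In particular, $h=\frac1n\sum(\|U_i\|+\|W_i\|)$ satisfies $h^2\le3E/n$.

Since $\|H^{-1}a_i\|\le\chi/(n\ell)$, every unit vector $x$ can be written as
$$x=\sum_{\mathcal I}c_ia_i,\qquad c_i=a_i^\top H^{-1}x,\qquad|c_i|\le\frac\chi{n\ell}.\tag{18}$$

**1) Inlier noise.** We have $\|[a_i]_\times V_0\|\le\frac12\|W_i\|+\ell\|U_i\|$, so (18) gives $\|[x]_\times V_0\|\le\chi h$. Summing the squares over an orthonormal basis gives $2\|V_0\|^2\le3\chi^2h^2$. By (14) and (17),
$$\Big|\sum_{\mathcal I}\langle W_i,[e_i]_\times V_i\rangle\Big|\le C\chi\sqrt{\nu/n}\,\sqrt{E_WE}.$$

Least squares stationarity says that $\sum_{\mathcal I}a_i\times e_i=0$, so $S=\sum_{\mathcal I}e_ia_i^\top$ is symmetric. For $i,l\in\mathcal I$, define
$$\omega_{il}=e_i^\top H^{-1}a_l+a_i^\top H^{-1}e_l-a_i^\top H^{-1}SH^{-1}a_l.$$
Then $\omega_{il}=\omega_{li}$, $\sum_l\omega_{il}a_l=e_i$, and
$$|\omega_{il}|\le\frac{\chi}{n\ell}\Big(r_i+r_l+\chi\sqrt{\nu/n}\Big).$$
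By (14), $a_l^\top W_iz_l^\top=2\det[a_l\ \ a_i\ \ V_iz_l^\top]$ is antisymmetric in $i,l$. Its sum against $\omega_{il}$ vanishes, so
$$\sum_{\mathcal I}\langle W_i,e_iz_i\rangle=\sum_{\mathcal I}e_i^\top W_iz_0^\top=\sum_{i,l}\omega_{il}\,a_l^\top W_i(z_0-z_l)^\top.$$
Since $\|z_0-z_l\|\le\|U_l\|$, (17) bounds the absolute value of this sum by $C\chi^2\sqrt{\nu/n}\sqrt{E_WE_U}$.

By the arithmetic–geometric mean inequality, the first two terms of (15) therefore sum to at least
$$E_U+\tfrac12E_W-C\chi^4\nu E/n.\tag{19}$$

**2) Near outliers.** Let $j$ be active with $1<r_j\le T$. Sum (16) with the coefficients (18) for $x=e_j/r_j$. Since $B(a,a)$ is linear in $a$ and $\|B(x,x)\|_2\le2$,
$$2r_j\|Y_j\|^2\le2\|Y_j\|\rho_j+\frac\chi n\sum_{\mathcal I}\Big(2r_j\|U_i\|\|Y_j\|+3\|W_i\|\|Y_j\|+2\|U_i\|\rho_j\Big).$$
Using $\rho_j<\|Y_j\|$, we get $r_j\|Y_j\|\le\rho_j+2\chi r_jh$. Cauchy–Schwarz gives $(\rho+w)^2\le r^2\big(\rho^2+w^2/(r^2-1)\big)$ for $r>1$. Hence
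$$\gamma_j\le4\chi^2h^2\frac{r_j^2}{r_j^2-1}.$$
The near outliers gain at most $12\chi^2\nu E/n$ in total.

**3) Far outliers.** Let $\mathcal S$ be the set of active $j$ with $r_j>T$, and fix $j\in\mathcal S$. By spread, all but $\varepsilon^3K$ inliers satisfy $|a_i\cdot e_j|>\theta\ell T$. Since $3/(2\theta T)\le\varepsilon$, for these inliers (16) gives
$$\|Y_j\|^2-\langle U_i,Y_j\rangle\le\varepsilon\pi_j\big(\pi_j+\|U_i\|+\|W_i\|\big).$$
For the exceptional inliers, the left side is at most $\pi_j(\pi_j+\|U_i\|)$.

Average over $i$ with weights $g_i/\bar g$, and put $\bar U=\sum_{\mathcal I} g_iU_i/\bar g$. The exceptional inliers have total weight at most $\varepsilon^2$. Cauchy–Schwarz gives $\|\bar U\|^2\le E_U/\bar g$ and
$$\|Y_j\|^2\le\langle\bar U,Y_j\rangle+2\varepsilon\pi_j^2+3\varepsilon\pi_j\sqrt{E/\bar g}.$$

Write $n_2=\mathrm{MC}_T(\mathcal I^c)$, $\lambda=n_2+5\varepsilon K\le2K$, and $F=\sum_{\mathcal S}\pi_j^2$. Sum $\gamma_j=2\|Y_j\|^2-\pi_j^2$ over $\mathcal S$ and apply Theorem 3:
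$$\sum_{\mathcal S}\gamma_j\le2\sqrt{F/\bar g}\Big(\sqrt{\lambda E_U}+3\varepsilon\sqrt{KE}\Big)-(1-4\varepsilon)F.$$
Maximizing over $F$ gives
$$\sum_{\mathcal S}\gamma_j\le\frac{\big(\sqrt{\lambda E_U}+3\varepsilon\sqrt{KE}\big)^2}{(1-4\varepsilon)\bar g}\le\frac{n_2}{n}E_U+\frac{C(\nu+\varepsilon K)}nE.$$
The last step uses $n_2/\bar g\le(n_2+2\nu)/n$, which holds because $n_2\le n$ and $\nu\le n/2$.

**4) Conclusion.** Inactive outliers have no positive gain. Inserting (19) and the two outlier bounds into (15) gives
$$f(Z)-f(\hat Z)\ge\Big(\frac{n-n_2}2-C(\chi^4\nu+\varepsilon K)\Big)\frac En.$$
The constant $C$ does not depend on $C_0$. For $C_0\ge2C$ the coefficient is positive, and Lemma 10 applies. ∎

### E. Proof of Proposition 5: A Gap Alone Is Insufficient

We first build three measurements whose relaxed gain exceeds $2.55$, although no rotation fits all three.

Index a $6\times6$ matrix by the ordered pairs $(k,c)$ of distinct elements of $\{1,2,3\}$. Its diagonal entries are $1$. Its off-diagonal entries are $u=-0.9$ when the first indices agree, $w=0.16$ when the second indices agree, and $0$ otherwise. The two matchings form a hexagon, and the eigenvalues are $1\pm(u+w)$ and $1\pm\sqrt{u^2-uw+w^2}$. All are positive, so this is the Gram matrix of a basis $f_{kc}$ of $\mathbb R^6$.

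Set $f_{kk}=0$, and define $x_c\in\mathbb R^6$ by $x_c\cdot f_{kd}=f_{kc}\cdot f_{kd}$ for all $k,d$. For linearly independent unit vectors $v_1,v_2,v_3\in\mathbb R^3$, put
$$X_0=\sum_c\begin{bmatrix}v_c\\0\end{bmatrix}x_c^\top,\qquad Y_k=\sum_c\begin{bmatrix}v_c\\0\end{bmatrix}f_{kc}^\top.$$
Then $X_0Y_k^\top=Y_kY_k^\top$. For $k\ne l$, the matrix $Y_kY_l^\top$ is $w$ times the outer product of $(v_c,0)$ with itself, where $c$ is the third index. So the matrices $X_k=2Y_k-X_0$ give a feasible point after division by $\|X_0\|$.

Let $a_k$ have length $\ell$ and be orthogonal to both $v_c$ with $c\ne k$. Let $b_k=-a_k$. The half-turns about those two $v_c$ fit measurement $k$, so $A_kY_k=0$. Any two measurements can be fitted exactly. All three cannot, because the $a_k$ are independent and $-I_3$ is improper.

Now let the $v_c$ approach a common unit vector. We have $(\sum_cx_c)\cdot f_{kd}=1+u$ for all $k\ne d$, and every row of the Gram matrix sums to $1+u+w$. Therefore
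$$\sum_k\|Y_k\|^2\to6(1+u),\qquad\|X_0\|^2\to\frac{6(1+u)^2}{1+u+w}.$$
The ratio tends to $2.6$. Fix independent $v_c$ for which it exceeds $2.55$.

Take $m$ copies of each measurement, with $m$ divisible by $6$. Add $n=5m/2$ inliers $b_i=a_i$ of length $\ell$, pairwise non-parallel and near the three coordinate axes in equal numbers. Then $\chi\le4$ and $K=11m/2$.

A rotation other than $I_3$ fits at most $2m+1<n$ measurements exactly. By compactness, for large $\ell$ a subset can be fitted within $T$ only if it can be fitted exactly. For such $\ell$, we have $\nu=0$ and $\mathrm{MC}_T(\mathcal I^c)=2m$, and (2) has value $K-2.5m$. Repeating each $Y_k$ on its copies and setting $Y_i=0$ on the inliers gives $f(Z)<K-2.55m$. ∎

### F. Proof of Theorem 6: Noiseless Inliers

Change frame so that $R^\circ=I_3$. Put $d_{ij}=|a_i\cdot e_j|/\ell$ and $\varphi_{ij}=\max\big(0,\,1-25/(4d_{ij}^2)\big)$. Condition (8) says that $\sum_i\varphi_{ij}>m$ for every outlier $j$. In particular $r_j>5/2$, so Appendix C applies.

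We claim that
$$\varphi_{ij}\gamma_j\le L_i:=\|U_i\|^2+\|W_i\|^2.$$
This is immediate unless $\varphi_{ij}>0$, $j$ is active, and $\|U_i\|<\|Y_j\|$. In that case, dropping the subscripts of $d$ and $\varphi$, (16) gives
$$\|Y_j\|\le\|U_i\|+\frac3{2d}\|W_i\|+\frac2d\rho_j.$$
By Cauchy–Schwarz,
$$\|Y_j\|^2\le\Big(\varphi+\frac{9\varphi}{4d^2}+\frac4{d^2}\Big)\Big(\frac{L_i}\varphi+\rho_j^2\Big)\le\frac{L_i}\varphi+\rho_j^2,$$
which proves the claim.

Summing over $i$ gives $\gamma_j\le E/\sum_i\varphi_{ij}$. The noise term in (15) vanishes, so
$$f(Z)-f(\hat Z)\ge\Big(1-\sum_{j\notin\mathcal I}\frac1{\sum_i\varphi_{ij}}\Big)E.$$
The coefficient is positive, and Lemma 10 applies. ∎

### G. Proof of Theorem 7: Contract Without a Certificate

**Rotation.** Take $C_1=\max(3C_0,32)$, and let $\hat R$ be a least squares fit to $\mathcal I$. Optimality and the triangle inequality give $\sum_{\mathcal I}\|(\hat R-R^\circ)a_i\|^2\le4n\varsigma^2$. By (1) and condition 3,
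$$\ell^2\|\hat R-R^\circ\|_2^2\le2\chi\varsigma^2\le2/C_1\le1/16.$$
Since $\|\hat R-R^\circ\|=\sqrt2\|\hat R-R^\circ\|_2$, this proves (9).

**Tightness.** Each residual changes by at most $1/4$ between $R^\circ$ and $\hat R$. So $r_i(\hat R)\le3/4$ on $\mathcal I$ and $r_j(\hat R)\ge7/4$ elsewhere. Thus $\mathcal I$ is the consensus set of $\hat R$, and
$$\nu\le\tfrac{16}7n\varsigma^2+\tfrac{49}{33}\big|\{j\notin\mathcal I:r_j^\circ\le T+1\}\big|\le3\nu^\circ.$$
Condition 3 now implies (7), and Theorem 4 gives tightness.

**Scale.** Let $(i,j)$ be a farthest pair of true inliers. The ratio $\|p_j'-p_i'\|/\|p_j-p_i\|$ is within $\alpha_{\rm in}$ of $s^\circ$. It is also within $\alpha_{\rm in}$ of $\hat s$, because the vote retains it. This gives the first bound in (10). The second follows from (9) and
$$\hat s\hat R-s^\circ R^\circ=\hat s(\hat R-R^\circ)+(\hat s-s^\circ)R^\circ.$$

**Translation.** For a true inlier, $p_i'$ is within $\beta$ of $s^\circ R^\circ p_i+t^\circ$. It is within $\sqrt3\beta$ of $\hat s\hat Rp_i+\hat t$, because each coordinate vote retains it. So (11) holds at each such $p_i$, and by convexity on their hull. ∎
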